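# Rényi Centers and Paths of Finite Fisher Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rényi center of a family of distributions achieves the minimax redundancy for Rényi divergence. An inequality conjectured by van Erven and Harremoës, and proved by Nakiboğlu, implies that the center is continuous in the order. We ask how far this can be improved.

We show that the path of centers has integrable Fisher information on every compact interval of positive orders lying strictly below an order of finite redundancy. Conversely, for finite alphabets or for orders below 1, every path with integrable Fisher information that meets a necessary support condition is a marginal of a path of centers. On $n$ letters, the largest integral over fixed orders $[a,b]$ grows like $\ln^2 n$ if $a\le1$, and like $\ln n$ if $a>1$. We also disprove Nakiboğlu's monotonicity conjecture. The densities of the centers are nevertheless continuous in the order, except possibly at a finite largest order of finite redundancy, where they can diverge almost everywhere.

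## I. Introduction

The capacity of a channel is the radius of the smallest divergence ball that contains its output distributions. For Rényi divergence of general order, this was established for finite channels by Csiszár [1], for finite output alphabets by van Erven and Harremoës [2], and for arbitrary spaces and positive orders by Nakiboğlu [3], who also describes earlier work of Augustin.

The center of the ball moves when the order changes. Control of this motion underlies Augustin's proof of the sphere packing bound [4]. Although the radius has been studied in detail as a function of the order, much less is known about the center. This paper determines how regular its motion has to be.

### A. Radius and Center

The *minimax redundancy*, or *radius*, of a family $\{P_\theta\}$ is
$$R_\alpha=\inf_Q\sup_\theta D_\alpha(P_\theta\|Q).\tag{1}$$
Van Erven and Harremoës [2, Conjecture 1] conjectured that, if $\alpha>0$ and $R_\alpha<\infty$, there is a unique minimizer $Q_\alpha$, the *center*, and that
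$$\sup_\theta D_\alpha(P_\theta\|Q)\ge R_\alpha+D_\alpha(Q_\alpha\|Q)\qquad\text{for all }Q.\tag{2}$$
Nakiboğlu [3, Lemma 19] proved this. Substituting $Q=Q_\beta$ gives
$$D_\alpha(Q_\alpha\|Q_\beta)\le R_\beta-R_\alpha\qquad(\alpha\le\beta,\ R_\beta<\infty).\tag{3}$$
This is the strongest general bound on the motion of the center that we know of. Where $R_\alpha$ is Lipschitz, it makes the center Hölder continuous with exponent $1/2$ in Hellinger distance. It does not exclude a nowhere differentiable path of infinite length, and it does not give continuity of the densities.

Examples suggest that much more is true. In [2, Example 4] the center is $(q,q,1-2q)$ with $q=1/(2+2^{1/\alpha})$, which is analytic in $\alpha$. Nakiboğlu [3, Section IV-B] conjectured that the measures
$$\nu_\alpha=e^{\frac{\alpha-1}{\alpha}R_\alpha}\,Q_\alpha\tag{4}$$
are always nondecreasing in $\alpha$. This would make the densities continuous in $\alpha$ almost everywhere.

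### B. Fisher Energy

Let $\operatorname{Hel}^2(P,Q)=\int(\sqrt p-\sqrt q)^2\,d\mu$. The *energy* of a path of distributions $(S_\alpha)$ on $\mathcal A=[a,b]$ is
$$\mathcal E_{\mathcal A}(S)=\sup_{a\le t_0<\dots<t_m\le b}\ \sum_{j=1}^m\frac{4\operatorname{Hel}^2(S_{t_{j-1}},S_{t_j})}{t_j-t_{j-1}}.\tag{5}$$
When finite, it equals $\int_a^bJ(\alpha)\,d\alpha$, where $J$ is the Fisher information of the path. A path of finite energy has finite length and is differentiable in quadratic mean at almost every order.

We prove that centers have finite energy, and then construct families whose centers follow prescribed paths of finite energy. The results are collected below, for $0<a<b<\infty$.

> **Summary**
>
> *Upper bounds (Thms 1, 2).* If $R_\eta<\infty$ for some $\eta>b$, then $\mathcal E_{\mathcal A}(Q)\le K(1+R_\eta)^2$, where $K$ depends only on $a,b,\eta$. Almost everywhere on $(1,\eta)$,
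> $$(\alpha-1)J(\alpha)\le\big((\alpha-1)R_\alpha\big)''.$$
>
> *Characterization (Thm 5).* Suppose the alphabet is finite or $b<1$. A path $S$ is a marginal of the centers of such a family if and only if it has finite energy and all $D_\alpha(S_t\|S_\alpha)$ are finite.
>
> *Largest energy on $n$ letters (Thm 6).* It is $\Theta(\ln^2n)$ if $a\le1$, and $\Theta(\ln n)$ if $a>1$.
>
> *Densities (Thms 3, 7).* If $R_\eta<\infty$, they can be chosen continuous in $\alpha$ on $(0,\eta)$, and also at $\eta$ if $\eta<1$ or $\eta=\infty$. Continuity can fail at any $\eta\in[1,\infty)$.
>
> *Counterexamples (Section V).* On six letters the Hölder exponent $1/2$ cannot be raised. The measures (4) need not be monotone.

### C. Outline

Section II fixes notation and recalls the results we use. Section III proves the upper bounds. In Section IV we construct families with prescribed centers and derive the matching lower bounds. Section V contains the counterexamples.

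## II. Definitions

Distributions live on an arbitrary measurable space $\mathcal X$, and lower-case letters denote densities with respect to a dominating measure $\mu$. Throughout, $\mathcal A=[a,b]$ with $0<a<b<\infty$. The letter $K$ denotes a finite constant that may change from line to line, but depends only on $a$, $b$ and, where it occurs, $\eta$.

### A. Rényi Divergence

For $\alpha\ne1$ we have $D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\int p^\alpha q^{1-\alpha}d\mu$, and $D_1$ and $D_\infty$ are the limits from below. We use additivity, data processing and monotonicity in the order [2] without comment. By [2, Theorems 3 and 16] and the identity $D_{1/2}=-2\ln(1-\operatorname{Hel}^2/2)$,
$$D_\alpha\ge\min\{\alpha,1\}\operatorname{Hel}^2\qquad(\alpha>0),\tag{6}$$
$$D_\alpha\le\max\{1,\tfrac{\alpha}{1-\alpha}\}\,D_{1/2}\qquad(0<\alpha<1).\tag{7}$$
If $p\le r_0q$, then there is a constant $M$, depending only on $r_0$ and $b$, such that
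$$D_\alpha(P\|Q)\le M\operatorname{Hel}^2(P,Q)\qquad(\alpha\le b).\tag{8}$$
Indeed, with $\gamma=\max\{b,2\}$ and $r=p/q$, we have $(\gamma-1)D_\gamma\le\int(r^\gamma-1-\gamma(r-1))\,dQ$. On $[0,r_0]$ the integrand is at most a multiple of $(\sqrt r-1)^2$.

### B. Rényi Means

For a finitely supported prior $\pi$, let
$$m_\alpha=\Big(\sum_\theta\pi(\theta)p_\theta^\alpha\Big)^{1/\alpha},\qquad I_\alpha(\pi)=\frac{\alpha}{\alpha-1}\ln\int m_\alpha\,d\mu,$$
and let $Q_{\alpha,\pi}$ have density proportional to $m_\alpha$. Sibson's information $I_\alpha(\pi)$ [5] is nondecreasing in $\alpha$, and extends by continuity to $\alpha=1$ and $\alpha=\infty$.

**Proposition 1** ([3, Theorem 1 and Lemma 19]). *For $\alpha\in(0,\infty]$, $R_\alpha=\sup_\pi I_\alpha(\pi)$. If this is finite, then the center exists, is unique, and satisfies (2).*

For finite $\alpha$, Sibson's identity says that $I_\alpha(\pi)+D_\alpha(Q_{\alpha,\pi}\|Q)$ is the divergence of the joint distribution of input and output from $\pi\times Q$. That divergence is at most $\sup_\theta D_\alpha(P_\theta\|Q)$, so
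$$D_\alpha(Q_{\alpha,\pi}\|Q_\alpha)\le R_\alpha-I_\alpha(\pi).\tag{9}$$
In particular, $Q_\alpha$ is a limit in total variation of distributions $Q_{\alpha,\pi}$.

### C. Paths of Finite Energy

The following fact about Sobolev functions is standard.

**Lemma 1.** *Let $S$ be continuous on $\mathcal A$ in Hellinger distance. Suppose the sums in (5) are at most $B$ for all sufficiently fine uniform partitions. Then, for any $\sigma$-finite $\mu$ dominating the path, there is a $g\in L^2(\mathcal A\times\mathcal X)$ such that, for each $\alpha$,*
$$\sqrt{s_\alpha}=\sqrt{s_a}+\int_a^\alpha g_u\,du\qquad(\mu\text{-a.e.})\tag{10}$$
*With $J(\alpha)=4\int g_\alpha^2\,d\mu$, we have $\mathcal E_{\mathcal A}(S)=\int_a^bJ\le B$.*

By continuity, a mixture of the $S_\alpha$ with rational $\alpha$ may serve as $\mu$.

*Proof.* Interpolate $\sqrt{s_\alpha}$ linearly on each partition. The derivatives of the interpolants have squared $L^2$ norm at most $B/4$, so a subsequence has a weak limit $g$ with the same bound. The interpolants converge to $\sqrt{s_\alpha}$ in $L^2(\mu)$, which gives (10). The Cauchy–Schwarz inequality gives $\mathcal E_{\mathcal A}(S)\le\int J$, and taking $B=\mathcal E_{\mathcal A}(S)$ gives equality. ∎

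By Lebesgue's differentiation theorem, $g_\alpha$ is the derivative of $\sqrt{s_\alpha}$ in $L^2(\mu)$ for almost every $\alpha$.

## III. Varying the Order

### A. Positive Orders

**Theorem 1** (Finite Energy). *Suppose $R_\eta<\infty$ for some $\eta>b$. Then $R_\alpha$ is Lipschitz on $\mathcal A$, and*
$$\mathcal E_{\mathcal A}(Q)\le K(1+R_\eta)^2.$$

Inequality (3) bounds the motion of the center by a first difference of the radius. We will bound it by a second difference, which telescopes. Comparing minimizers through quadratic growth is a familiar device in perturbation analysis [6]. To use it here we need estimates that are uniform in the prior.

We may assume $\eta<\infty$. Put $L=1+R_\eta$, and fix $\mathcal A'=[a',b']$ with $0<a'<\min\{a,1\}$ and $b<b'<\eta$. If $b<1$, take $b'<1$ as well.

**Lemma 2.** *For every finitely supported $\pi$ and all $\alpha,\beta\in\mathcal A'$,*
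$$0\le I'_\alpha\le KL^2,\qquad|I''_\alpha|\le KL(I'_\alpha+L),\qquad\operatorname{Hel}(Q_{\alpha,\pi},Q_{\beta,\pi})\le KL|\alpha-\beta|,$$
*where primes denote derivatives of $I_\alpha(\pi)$ in $\alpha$.*

*Proof.* Put $s=1/\alpha$, $\ell(s)=\ln m_{1/s}$ and $G(s)=\ln\int m_{1/s}\,d\mu$. Draw $X$ from $Q_{\alpha,\pi}$. Given $X$, draw $\theta$ with probability $\pi(\theta)(p_\theta/m_\alpha)^\alpha$, and let $Y=\alpha\ln(p_\theta/m_\alpha)$, with densities evaluated at $X$. Differentiation in $s$ gives
$$\ell'=-\mathbf E[Y|X],\qquad\ell''=\alpha\operatorname{Var}(Y|X),\qquad\ell'''=-\alpha^2\big(3\operatorname{Var}(Y|X)+\kappa_3(Y|X)\big),$$
where $\kappa_3$ is the third central moment. For fixed $\pi$ these are bounded, because $Y$ is bounded above and $\mathbf E[e^{-Y}|X]\le1$. Also $m_\alpha\le\sum_{\pi(\theta)>0}p_\theta$. We may therefore differentiate under the integral:
$$G'=\mathbf E\ell',\qquad G''=\mathbf E\ell''+\operatorname{Var}\ell',\qquad G'''=\mathbf E\ell'''+3\operatorname{Cov}(\ell',\ell'')+\kappa_3(\ell').$$
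By the law of total variance, $G''$ lies between $\min\{\alpha,1\}\operatorname{Var}Y$ and $\max\{\alpha,1\}\operatorname{Var}Y$. With $\bar Y=Y-\mathbf EY$, Jensen's and Hölder's inequalities give $|G'''|\le K(\operatorname{Var}Y+\mathbf E|\bar Y|^3)$.

To bound these moments, let $\delta=\min\{1,\ 1/b'-1/\eta,\ \eta/b'-1\}$ and $\gamma=\alpha(1+\delta)\le\eta$. Convexity of $\ell$ gives
$$\ln\mathbf E[e^{\delta Y}|X]=\gamma\ln\frac{m_\gamma}{m_\alpha}\le\frac{\delta}{1/\alpha-1/\eta}\ln\frac{m_\eta}{m_\alpha}\le\ln\frac{m_\eta}{m_\alpha}.$$
Hence $\mathbf Ee^{\delta Y}\le\int m_\eta\,d\mu\big/\int m_\alpha\,d\mu\le e^{KL}$. Since $\mathbf Ee^{-\delta Y}\le1$, we obtain $\mathbf E|Y|\le KL$ and $\mathbf Ee^{\delta|\bar Y|}\le e^{KL}$.

If $u$ is a sufficiently large multiple of $L$, the event $|\bar Y|>u$ therefore contributes at most $Ke^{-\delta u/2}\mathbf Ee^{\delta|\bar Y|}\le K$ to the second and third absolute moments of $\bar Y$. Thus $\operatorname{Var}Y\le KL^2$ and $\mathbf E|\bar Y|^3\le KL(\operatorname{Var}Y+1)$, so that
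$$|G'|\le KL,\qquad0\le G''\le KL^2,\qquad|G'''|\le KL(G''+1).\tag{11}$$
The last inequality is a form of generalized self-concordance [7].

Now let $f(s)=I_{1/s}(\pi)=G(s)/(1-s)$. If $b'<1$, then $s-1$ is bounded away from zero and $|G|\le KL$, so $|f'|$ and $|f''|$ are at most $KL^2$. Otherwise $1\in\mathcal A'$, and $G(1)=0$ gives
$$f^{(k)}(s)=-\int_0^1u^kG^{(k+1)}\big(1+u(s-1)\big)\,du.$$
Then (11) yields $|f'|\le KL^2$ and $|f''|\le KL(|f'|+1)$. In both cases the chain rule gives the first two claims.

Finally, the derivative in $s$ of the square root density of $Q_{1/s,\pi}$ has squared norm $\frac14\operatorname{Var}\ell'\le KL^2$. Integrating gives the third claim. ∎

*Proof of Theorem 1.* As a supremum of $KL^2$-Lipschitz functions, $R_\alpha$ is $KL^2$-Lipschitz on $\mathcal A'$. By (3) and (6), the center is continuous.

Take a uniform partition of $\mathcal A$ with small mesh $h$, and put $\Delta(\beta)=R_{\beta+h}-R_\beta\ge0$. For a grid point $\beta<b$, choose $\pi$ with $I_\beta(\pi)\ge R_\beta-h^2$. Write
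$$e_\alpha=R_\alpha-I_\alpha(\pi)\ge0,\qquad d_+=I_{\beta+h}-I_\beta,\qquad d_-=I_\beta-I_{\beta-h}.$$
By Lemma 2,
$$d_--d_+\le h\int_{\beta-h}^{\beta+h}|I''_\alpha|\,d\alpha\le KLh\big(2d_++(d_--d_+)+Lh\big).$$
For small $h$ the middle term can be absorbed on the left. Since $d_+\le\Delta(\beta)+h^2$, this gives $d_--d_+\le KLh\Delta(\beta)+KL^2h^2$. The identity
$$e_{\beta+h}+e_{\beta-h}-2e_\beta=\Delta(\beta)-\Delta(\beta-h)+d_--d_+$$
then shows that
$$e_{\beta+h}\le\Delta(\beta)-\Delta(\beta-h)+KLh\Delta(\beta)+KL^2h^2.$$

Pass from $Q_\beta$ to $Q_{\beta+h}$ by way of $Q_{\beta,\pi}$ and $Q_{\beta+h,\pi}$. By (6), (9) and Lemma 2,
$$\begin{aligned}\operatorname{Hel}^2(Q_\beta,Q_{\beta+h})&\le\tfrac3{a'}(e_\beta+e_{\beta+h})+KL^2h^2\\&\le\tfrac3{a'}\big(\Delta(\beta)-\Delta(\beta-h)\big)+KLh\Delta(\beta)+KL^2h^2.\end{aligned}$$
Now sum over the grid. The differences telescope to at most $\Delta(b-h)\le KL^2h$. The $\Delta(\beta)$ sum to at most $L$, and there are $(b-a)/h$ terms. The total is at most $KL^2h$, so Lemma 1 applies. ∎

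### B. Orders Above One

For $\alpha>1$ the function $F(\alpha)=(\alpha-1)R_\alpha$ is known to be convex [3, Section III-A]. Its curvature in fact dominates the Fisher information $J$ of the center.

**Theorem 2** (Curvature). *Suppose $\eta>1$ and $R_\eta<\infty$. Then*
$$(\alpha-1)J(\alpha)\le F''(\alpha)\qquad\text{for almost every }\alpha\in(1,\eta).\tag{12}$$
*Consequently $\mathcal E_{\mathcal A}(Q)\le KR_\eta$ if $1<a<b<\eta$. If $R_\infty<\infty$, then*
$$\int_1^\infty(\alpha-1)J(\alpha)\,d\alpha\le R_\infty-R_1.\tag{13}$$

The right-hand side of (13) is the gap between minimax regret and Shannon capacity. Section V-D shows that the factor $\alpha-1$ in (12) is optimal at every order.

*Proof.* Let $1<\alpha-h<\alpha+h<\eta$ and $w=\frac{\alpha+h-1}{2(\alpha-1)}\in(\frac12,1)$. Put $\tilde q=q_{\alpha+h}^wq_{\alpha-h}^{1-w}$ and $Z=\int\tilde q\,d\mu$. Both centers dominate every $P_\theta$, so $Z>0$. By the Cauchy–Schwarz inequality,
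$$2\ln\int p_\theta^\alpha\tilde q^{1-\alpha}d\mu\le F(\alpha+h)+F(\alpha-h)$$
for all $\theta$. Use $\tilde q/Z$ as a candidate in (1). Since $-\ln Z=(1-w)D_w(Q_{\alpha+h}\|Q_{\alpha-h})$ and $D_w\ge D_{1/2}\ge\operatorname{Hel}^2$, we find
$$F(\alpha+h)+F(\alpha-h)-2F(\alpha)\ge(\alpha-h-1)\operatorname{Hel}^2(Q_{\alpha+h},Q_{\alpha-h}).$$
At almost every $\alpha$, the convex function $F$ has a second order expansion and the center is differentiable in quadratic mean. Dividing by $h^2$ and letting $h\downarrow0$ gives (12).

The integral of $F''$ is at most the increase of $F'$. For finite $\eta$, convexity gives $0\le F'\le F(\eta)/(\eta-b)$ on $\mathcal A$, which proves the second claim. For $\eta=\infty$, that claim follows by using $b+1$ in place of $\eta$. Finally, $F'\ge R_\alpha\ge R_1$, and convexity gives $F'\le\lim_{\alpha\to\infty}F(\alpha)/\alpha\le R_\infty$. This proves (13). ∎

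### C. Continuity of the Densities

**Theorem 3** (Densities). *Let $\eta\in(0,\infty]$ and $R_\eta<\infty$. Then the centers have densities with respect to a common measure such that $\alpha\mapsto q_\alpha(x)$ is locally absolutely continuous on $(0,\eta)$ for every $x$. If $\eta=\infty$, then also $q_\alpha\to q_\infty$ almost everywhere as $\alpha\to\infty$.*

If $\eta<1$, then the radius is finite on all of $(0,1)$ by [2, Theorem 16], so continuity holds at $\eta$ too. The remaining endpoints are treated in Section V-C.

*Proof.* By Theorem 1, (10) holds on every compact subinterval, with functions $g$ that agree on overlaps. By Fubini's theorem, $u\mapsto g_u(x)$ is locally square integrable for all $x$ outside a null set. Off that set, define $q_\alpha$ as the square of the right-hand side of (10), with a fixed base point. On that set, define it as zero. This proves the first claim.

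For $\eta=\infty$, take $\mu=Q_\infty$. Then $p_\theta\le e^{R_\infty}$ for all $\theta$. The essential supremum of the $p_\theta$ equals $e^{R_\infty}$ almost everywhere, since otherwise its normalization would improve on $Q_\infty$. It is attained as the supremum of countably many $p_\theta$.

For integers $k\ge2$, approximating $Q_k$ by the $Q_{k,\pi}$ gives
$$q_k\le\exp\big(R_\infty-(1-\tfrac1k)R_k\big).$$
As $R_k\uparrow R_\infty$ by Proposition 1, we get $\limsup q_k\le1$. On the other hand, Markov's inequality gives
$$P_\theta\big(p_\theta/q_k>e^{R_\infty+\varepsilon}\big)\le e^{-(k-1)\varepsilon}.$$
By the Borel–Cantelli lemma, $\liminf q_k\ge e^{-R_\infty}p_\theta$ almost everywhere, for each $\theta$. Hence $q_k\to1$ almost everywhere.

For $\alpha\in[k,k+1]$ we have $(\sqrt{q_\alpha}-\sqrt{q_k})^2\le\int_k^{k+1}g_u^2\,du$. By (13), the right-hand side is summable in $k$ almost everywhere, which completes the proof. ∎

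## IV. Prescribing the Center

In this section $\mathcal Z$ is a finite abelian group or the circle of length 1, and $U$ is the uniform distribution on $\mathcal Z$.

### A. Realizing a Path

**Theorem 4** (Realization). *Let $S$ be a path of finite energy on any space $\mathcal X$, such that*
$$D_\alpha(S_t\|S_\alpha)\le M\operatorname{Hel}^2(S_t,S_\alpha)\qquad\text{for all }\alpha,t\in\mathcal A.\tag{14}$$
*Then, for every positive integer $k\ge KM\mathcal E_{\mathcal A}(S)$, there is a family on $\mathcal X\times\mathbb Z_3^k$ with $R_\infty<\infty$ and*
$$Q_\alpha=S_\alpha\times U\qquad\text{for all }\alpha\in\mathcal A.$$

To each $S_t$ we attach a distribution $V_t$ on $\mathcal Z$, in such a way that at order $\alpha$ the one farthest from $U$ is $V_\alpha$. If its lead is large enough, it alone determines the center. The first lemma makes this precise. It builds on the familiar calculation for shift invariant families [3, Section V-B].

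**Lemma 3** (Selection). *Let $(S_t,V_t)$ be any collection of pairs of distributions on $\mathcal X$ and $\mathcal Z$. Consider the family of all products of $S_t$ with a shift of $V_t$. Suppose that, for an order $\alpha$ and an index $\tau$,*
$$D_\alpha(S_t\|S_\tau)+D_\alpha(V_t\|U)\le D_\alpha(V_\tau\|U)<\infty\qquad\text{for all }t.\tag{15}$$
*Then $Q_\alpha=S_\tau\times U$.*

*Proof.* By additivity, the largest divergence of a member of the family from $S_\tau\times U$ is $D_\alpha(V_\tau\|U)$. So the center exists. Being unique, it is invariant under shifts, and its marginal on $\mathcal Z$ is $U$. Data processing now gives $R_\alpha\ge D_\alpha(V_\tau\|U)$, so $S_\tau\times U$ is the center. ∎

The second lemma produces a lead of prescribed shape on three letters. Its proof is a single-crossing argument, as used in the economics of screening [8].

**Lemma 4.** *There is a $c>0$, depending only on $\mathcal A$, with the following property. If $w\ge0$ and $\int_a^bw\le c$, then there are distributions $V_t$ on three letters such that*
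$$D_\alpha(V_\alpha\|U)-D_\alpha(V_t\|U)\ge\int_t^\alpha(\alpha-u)w(u)\,du\qquad\text{for all }\alpha,t\in\mathcal A.\tag{16}$$

The integral is oriented, so it is nonnegative also for $t>\alpha$.

*Proof.* Let $\mathcal B$ be the set of distributions $v$ within $1/24$ of $(\frac16,\frac13,\frac12)$ in each coordinate. On $\mathcal B$ define
$$A_t=\int_{v_1}^{v_2}x^{t-2}dx,\qquad B_t=\int_{v_2}^{v_3}y^{t-2}dy,\qquad\xi_t(v)=(B_t,\,-A_t-B_t,\,A_t).$$
For all $\alpha$, including $\alpha=1$, the derivative of $D_\alpha(v\|U)$ in the direction $\xi_u(v)$ is
$$\frac{\alpha(A_uB_\alpha-B_uA_\alpha)}{\sum_iv_i^\alpha}=(\alpha-u)\,\frac{\alpha}{\sum_iv_i^\alpha}\int_{v_1}^{v_2}\!\!\int_{v_2}^{v_3}(xy)^{u-2}\int_x^yr^{\alpha-u-1}\,dr\,dy\,dx.$$
The factor multiplying $\alpha-u$ is positive and continuous on $\mathcal A^2\times\mathcal B$. It is therefore at least some $\kappa>0$.

Solve the differential equation
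$$\frac{dV_u}{du}=\frac{w(u)}{\kappa}\,\xi_u(V_u),\qquad V_a=(\tfrac16,\tfrac13,\tfrac12).$$
The field $\xi$ is smooth and bounded, and its coordinates sum to zero. For small $c$, Carathéodory's existence theorem gives an absolutely continuous solution that remains in $\mathcal B$ on all of $\mathcal A$. Integrating $\frac d{du}D_\alpha(V_u\|U)$ from $t$ to $\alpha$ gives (16). ∎

*Proof of Theorem 4.* Let $\varphi=\frac12\sqrt J$, so that $\operatorname{Hel}(S_t,S_\alpha)\le|\int_t^\alpha\varphi|$. Let $\varphi^*(u)$ be the supremum of the averages of $\varphi$ over subintervals of $\mathcal A$ containing $u$, and put $w=2M(\varphi^*)^2$. Between $t$ and $\alpha$, the function $\varphi^*$ is at least the average of $\varphi$ over that interval. Hence
$$\int_t^\alpha(\alpha-u)w(u)\,du\ge M\Big(\int_t^\alpha\varphi\Big)^2\ge D_\alpha(S_t\|S_\alpha).$$

The Hardy–Littlewood maximal inequality [9] bounds $\|\varphi^*\|_2$ by an absolute multiple of $\|\varphi\|_2$. So $\int w\le ck$ whenever $k\ge KM\mathcal E_{\mathcal A}(S)$. Apply Lemma 4 to $w/k$ and take $k$-fold products. The resulting $V_t$ satisfy (16) for $w$, and thus (15) with $\tau=\alpha$. Lemma 3 identifies the centers.

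Finally, (10) gives $s_t\le2s_a+2(b-a)\int_a^bg_u^2\,du$. The right-hand side is integrable and independent of $t$, and $\mathcal Z$ is finite, so $R_\infty<\infty$. ∎

By (8), all binary paths with probabilities in $[\frac14,\frac34]$ satisfy (14) with the same $M$. Taking $k=1$ gives:

**Corollary 1** (Six Letters). *Let $f$ be absolutely continuous on $\mathcal A$, with $f'\in L^2$. For every sufficiently small $\varepsilon>0$, there are a family on six letters and an event $E$ such that $Q_\alpha(E)=\frac12+\varepsilon f(\alpha)$ for all $\alpha\in\mathcal A$.*

### B. A Characterization

**Theorem 5** (Paths of Centers). *Suppose that $\mathcal X$ is finite or that $b<1$. For a path $(S_\alpha)_{\alpha\in\mathcal A}$ of distributions on $\mathcal X$, the following are equivalent:*

1. *On some product of $\mathcal X$ with another space there is a family, with $R_\eta<\infty$ for some $\eta>b$, whose center $Q_\alpha$ has marginal $S_\alpha$ for all $\alpha\in\mathcal A$.*
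2. *$\mathcal E_{\mathcal A}(S)<\infty$, and $D_\alpha(S_t\|S_\alpha)<\infty$ for all $\alpha,t\in\mathcal A$.*
3. *For some finite $\mathcal Z$ there is a family on $\mathcal X\times\mathcal Z$ with $R_\infty<\infty$ and $Q_\alpha=S_\alpha\times U$ for all $\alpha\in\mathcal A$.*

In this setting, finiteness of $D_\alpha(S_t\|S_\alpha)$ is a condition on supports. For $\alpha<1$ it says that the two distributions are not mutually singular. For $\alpha\ge1$ it says that $S_t\ll S_\alpha$.

*Proof.* Clearly 3 implies 1.

Assume 1. The energy is finite by Theorem 1 and data processing. By (3), no two centers are mutually singular, so neither are their marginals. If $\alpha\ge1$, then $Q_\alpha$ dominates every $P_\theta$, hence every $Q_{t,\pi}$, and hence $Q_t$. This proves 2.

Assume 2. By Theorem 4 it suffices to verify (14). The path is continuous and no two of its members are mutually singular, so $\operatorname{Hel}^2(S_t,S_\alpha)$ is bounded away from 2 on $\mathcal A^2$. Thus $D_{1/2}(S_t\|S_\alpha)$ is at most a multiple of $\operatorname{Hel}^2(S_t,S_\alpha)$. By (7), this proves (14) for $\alpha\le b_0$, for any fixed $b_0<1$.

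If $b\ge1$, then $\mathcal X$ is finite. Discard the letters that have probability zero under every $S_t$. The others have positive probability under $S_\alpha$ for all $\alpha\ge1$ in $\mathcal A$. By continuity, there is a $b_0<1$ such that these probabilities are bounded away from zero for all $\alpha\ge b_0$ in $\mathcal A$. For these orders (14) follows from (8). ∎

For infinite $\mathcal X$ and $b\ge1$, Theorems 1 and 4 still give a necessary and a sufficient condition, but we do not have an equivalence.

### C. The Largest Energy on $n$ Letters

Let $\mathcal E_n$ be the supremum of $\mathcal E_{\mathcal A}(Q)$ over all families on $n$ letters.

**Theorem 6** (Growth Rate). *For fixed $\mathcal A$, as $n\to\infty$,*
$$\mathcal E_n=\begin{cases}\Theta(\ln^2n)&\text{if }a\le1,\\ \Theta(\ln n)&\text{if }a>1.\end{cases}$$

Thus the powers of $R_\eta$ in Theorems 1 and 2 are optimal in these respective ranges. Since $\mathcal E_n$ is finite, the factor $\mathcal Z$ cannot be omitted from Theorem 5.

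*Proof.* The upper bounds follow from Theorems 1 and 2, because $R_\eta\le\ln n$. For the lower bounds we may use fewer than $n$ letters, since an unused letter does not affect the center.

*Case $a>1$.* Binary paths with probabilities in $[\frac14,\frac34]$ can have any prescribed energy. Let $k$ be the largest integer with $2\cdot3^k\le n$. Theorem 4 realizes such a path with energy a fixed positive multiple of $k$.

In the other two cases let $\mathcal Z=\mathbb Z_N$ with $N=\lfloor n/2\rfloor$. Put $S^0=(\frac25,\frac35)$ and $S^1=(\frac35,\frac25)$. All Rényi divergences between these two are at most $\ln\frac32<\frac12$, so a lead of $\frac12$ suffices in (15).

*Case $a<1$.* Shrinking $\mathcal A$, we may assume $b<1$. Let $U_t$ be uniform on $\lceil N^{1-t}\rceil$ letters, and put
$$V_t=N^{t-1}U+(1-N^{t-1})U_t.$$
The support of $U_t$ has $U$-probability between $N^{-t}$ and $2N^{-t}$. For large $N$, it follows that $\int(dV_t/dU)^\alpha dU$ lies between $\frac12$ and $3$ times
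$$\max\{N^{-\alpha(1-t)},N^{-(1-\alpha)t}\}.$$
With $\kappa=\min\{a,1-b\}$ we have
$$\alpha(1-\alpha)-\min\{\alpha(1-t),(1-\alpha)t\}\ge\kappa|\alpha-t|,$$
and therefore
$$(1-\alpha)\big(D_\alpha(V_\alpha\|U)-D_\alpha(V_t\|U)\big)\ge\kappa|\alpha-t|\ln N-\ln6.$$
Restrict $t$ to a grid of spacing $h=3/(\kappa\ln N)$. At distinct grid points the right-hand side exceeds 1. Pair the $V_t$ alternately with $S^0$ and $S^1$. By Lemma 3, the center alternates between $S^0\times U$ and $S^1\times U$ along the grid. The energy is then at least a positive multiple of $h^{-2}$.

*Case $a=1$.* Here a single change of center suffices. Let $V^0$ be uniform on $\lceil\sqrt N\rceil$ letters, so that $D_\alpha(V^0\|U)=\frac12\ln N+o(1)$ at every order. Let $V^1$ put mass $\frac12$ on one letter and spread the rest evenly over the others. With $\Lambda=\ln(N-1)$,
$$D_1(V^1\|U)=\tfrac12\ln N-\ln2+o(1),\qquad D_{1+h}(V^1\|U)=D_1(V^1\|U)+\tfrac1h\ln\cosh\tfrac{h\Lambda}2.$$
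For $h=16/\Lambda^2$ the last term tends to 2. So $V^0$ leads by $\ln2-o(1)$ at order 1, and $V^1$ leads by $2-\ln2-o(1)$ at order $1+h$. Pair them with $S^0$ and $S^1$. For large $N$, Lemma 3 gives $Q_1=S^0\times U$ and $Q_{1+h}=S^1\times U$. The energy is at least $4\operatorname{Hel}^2(S^0,S^1)/h$, which is of order $\ln^2n$. ∎

## V. Counterexamples

Several natural strengthenings of (3) and of the results in Section III are false.

### A. The exponent $1/2$ cannot be raised

Let $\psi(u)=1/(\sqrt u\,\ln(e/u))$ on $(0,1)$, and $\psi=0$ elsewhere. Then $\psi\in L^2$. Enumerate the rationals in $(a,b)$ as $t_1,t_2,\ldots$, and apply Corollary 1 with
$$f'(\alpha)=\sum_j2^{-j}\psi(\alpha-t_j).$$
For each $j$ there is a $c_j>0$ such that, for small $h>0$,
$$Q_{t_j+h}(E)-Q_{t_j}(E)\ge\frac{c_j\sqrt h}{\ln(1/h)}.$$
So the center of this family on six letters is not Hölder continuous with any exponent above $1/2$, on any subinterval of $\mathcal A$.

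Its radius is Lipschitz. Hence the right-hand side of (3) cannot be replaced by $C(R_\beta-R_\alpha)^\gamma$ for any $\gamma>1$, even if $C$ may depend on the family.

### B. The measures $\nu_\alpha$ are not monotone

If $\nu_\alpha\le\nu_\beta$, then the total variation of $\nu_\beta-\nu_\alpha$ is the difference of their total masses. Monotonicity would therefore make the center Lipschitz in total variation wherever the radius is Lipschitz. For the family above, Nakiboğlu's conjecture thus fails on every subinterval of $\mathcal A$.

There is also an elementary finite counterexample. Take the erasure channel with 81 inputs and erasure probability $\frac12$, and call its radius $\tilde R_\alpha$. Add one input that always produces a new letter $*$. If $Q(*)=u$, the best possible worst-case divergence is $\max\{-\ln u,\ \tilde R_\alpha-\ln(1-u)\}$. Hence
$$Q_\alpha(*)=e^{-R_\alpha}=(1+e^{\tilde R_\alpha})^{-1},\qquad\nu_\alpha(*)=(1+e^{\tilde R_\alpha})^{-1/\alpha}.$$
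The point mass on the erasure symbol shows that $\tilde R_{1/2}\le\ln2$, whereas $\tilde R_1=\ln9$. Therefore
$$\nu_{1/2}(*)\ge\tfrac19>\tfrac1{10}=\nu_1(*).$$

No other positive scaling factor in (4) can repair the conjecture. On $[\frac14,\frac12]$, the path $S_\alpha=(\sin^2\pi\alpha,\cos^2\pi\alpha)$ satisfies condition 2 of Theorem 5. For the resulting family, $Q_{1/4}\not\ll Q_{1/2}$.

### C. The densities may diverge at the last order

**Theorem 7.** *For every $\eta\in[1,\infty)$, there are a family with $R_\eta<\infty$ and orders $\alpha_j\uparrow\eta$ such that the $Q_{\alpha_j}$ are equivalent to a fixed probability measure, and their densities fail to converge at almost every point.*

*Proof.* By Menshov's theorem [10], there are an orthonormal system $(\phi_i)$ on $[0,1]$ and square summable coefficients $(c_i)$ whose partial sums $f_j=\sum_{i\le j}c_i\phi_i$ diverge almost everywhere. Let $S_j$ have density $s_j$ proportional to $2+\tanh f_j$.

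The $f_j$ converge in $L^2$. So the normalizing constants converge, and a subsequence of $(f_j)$ has a finite limit almost everywhere. At such a point, convergence of $s_j$ would force convergence of $f_j$. Hence $(s_j)$ diverges almost everywhere.

We have $s_k\le9s_j$, and $\operatorname{Hel}(S_k,S_j)$ is at most a multiple of $\|f_k-f_j\|_2$. By (8), there is an $M$ such that
$$D_\eta(S_k\|S_j)\le|B_k-B_j|,\qquad\text{where }B_j=M\sum_{i\le j}c_i^2\uparrow B<\infty.$$

Next, for any $r>0$ and $\beta<\eta$, there is a $V$ on the circle with bounded density, $D_\eta(V\|U)=r$ and $D_\beta(V\|U)\le1$. To see this, let $V=(1-\delta)U+\delta U'$, with $U'$ uniform on an arc. As the arc shrinks, $D_\eta(V\|U)$ passes continuously from 0 to $\infty$, because $\eta\ge1$. So we can make it equal to $r$. As $\delta\downarrow0$, the resulting densities tend to 1 in $L^1$ and stay bounded in $L^\eta$. Their $\beta$th powers are therefore uniformly integrable. Raising $\beta$ slightly if $\beta=1$, we conclude that $D_\beta(V\|U)\to0$.

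Put $r_j=B+2+B_j-2^{-j}$ and $\alpha_0=\eta/2$. Given $\alpha_{j-1}$, choose $V_j$ with
$$D_\eta(V_j\|U)=r_j,\qquad D_{\alpha_{j-1}}(V_j\|U)\le1.$$
Then choose $\alpha_j<\eta$, larger than $\alpha_{j-1}$ and $\eta-1/j$, such that $D_{\alpha_j}(V_j\|U)\ge r_j-2^{-j}$. For $k\ne j$,
$$D_{\alpha_j}(S_k\|S_j)+D_{\alpha_j}(V_k\|U)\le\begin{cases}B_j-B_k+r_k&\text{if }k<j,\\B+1&\text{if }k>j.\end{cases}$$
Both bounds are at most $r_j-2^{-j}$. By Lemma 3, $Q_{\alpha_j}=S_j\times U$. The candidate $S_1\times U$ shows that $R_\eta\le3B+2$. ∎

### D. The factor $\alpha-1$ cannot be increased

Fix $\alpha_0>1$, and write $z=\alpha-1$ and $z_0=\alpha_0-1$. We construct a family for which the ratio of the two sides of (12) tends to 1 as $\alpha\downarrow\alpha_0$.

Let $V$ be a distribution on the circle whose density takes two distinct positive values. Then $D_\alpha(V\|U)$ has a derivative $d>0$ at $\alpha_0$. Define $\sigma>0$ and $C$ by
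$$\sigma+z_0^{-2}\ln\cosh(z_0^2\sigma)=d,\qquad\ln C=D_{\alpha_0}(V\|U)+\ln2+z_0^{-1}\ln\cosh(z_0^2\sigma).$$
Compressing $V$ into a short arc adds a constant to $D_\alpha(V\|U)$. So we may make $C$ as large as we like without changing $\sigma$.

Let $\mathcal X=\{-1,1\}$, and let $P^-$ be the product of the point mass at 1 with $V$. Under $P^+$, let $x$ have probability $p(x)\propto e^{-z_0^2\sigma x}$. Given $x$, let the second coordinate be uniform on an arc of length $2p(x)e^{-z_0\sigma x}/C$, which is at most 1 for large $C$.

The family consists of all shifts of $P^+$ and $P^-$. It has bounded densities, and by symmetry its center of order $\alpha>1$ is $S^\lambda\times U$, with $S^\lambda(x)\propto e^{\lambda x}$ for some $\lambda$. The divergences of $P^\pm$ from this distribution are
$$\begin{aligned}D^+&=\ln C+\ln\cosh\lambda+\frac1z\ln\frac{\cosh\big(z_0\sigma(z-z_0)-z\lambda\big)}{\cosh(z_0^2\sigma)},\\D^-&=D_\alpha(V\|U)+\ln(2\cosh\lambda)-\lambda.\end{aligned}$$
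They agree at $(\alpha,\lambda)=(\alpha_0,0)$. There the partial derivatives of $D^+-D^-$ in $\alpha$ and $\lambda$ are $-\sigma$ and $1$. So $D^+=D^-$ along an analytic curve $\lambda=\sigma h+O(h^2)$, where $h=\alpha-\alpha_0$.

On this curve, for small $h>0$, we have $\partial_\lambda D^+=\sigma h+O(h^2)>0$ and $\partial_\lambda D^-<0$. Both functions are convex in $\lambda$, so the curve minimizes their maximum and gives the center. Substitution shows that $F=zD^+$ is an affine function of $h$ plus $\frac12z_0\sigma^2h^2+O(h^3)$. Thus, as $\alpha\downarrow\alpha_0$,
$$F''(\alpha)\to z_0\sigma^2,\qquad J(\alpha)=\frac{(\lambda')^2}{\cosh^2\lambda}\to\sigma^2,$$
as required.

## VI. Summary

On compact intervals of positive orders strictly below an order of finite radius, the Rényi center has finite Fisher energy. This improves the continuity that follows from the inequality of van Erven and Harremoës. By Theorem 5, finite energy and a support condition describe exactly the marginals of such paths, provided the alphabet is finite or the orders are below 1. Theorem 6 gives the largest energy on $n$ letters up to constant factors.

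The monotonicity conjectured by Nakiboğlu does not hold. Theorems 3 and 7 settle the continuity of densities that it would have implied: it can fail only at a finite largest order of finite radius, and every order in $[1,\infty)$ occurs as such an exception.
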